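# A Short Proof of the Convergence of ASkewSGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASkewSGD, introduced by Leconte, Schechtman and Moulines, trains quantized neural networks by skewing stochastic gradients toward a union of boxes. Their main theorem states that, almost surely, the loss converges and the iterates approach the Karush–Kuhn–Tucker (KKT) set. We derive this theorem from one drift inequality for a Moreau envelope, which gives feasibility and stationarity at the same time. Beyond calculus, the proof uses only the supermartingale convergence theorem. It needs Lipschitz gradients but no higher derivatives. We also examine the largest tolerance allowed in the original statement, where a tie-breaking convention has to be corrected.

## 1 Introduction

In a quantized neural network, each of the $d$ weights must belong to a finite set of levels. Leconte et al. (2023) relax the training problem to

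$$\min_{w\in C_\epsilon}\ell(w),\qquad \ell=\frac1N\sum_{j=1}^N\ell_j ,$$

where $C_\epsilon$ confines each weight to intervals around the levels. Their algorithm, ASkewSGD, never projects onto $C_\epsilon$. It modifies the velocity of those coordinates whose constraint is active or violated. The iterates can therefore be infeasible, and the velocity is a nonlinear, discontinuous function of the position and the stochastic gradient.

The original convergence proof applies a general theorem on stochastic approximation of differential inclusions (Davis et al., 2020, Theorem 3.2). Checking its hypotheses takes a feasibility lemma proved in eight claims, a martingale lemma, a study of the multipliers, a Carathéodory argument for their averages, a chain rule on Clarke regular sets, and Sard's theorem on the faces of a box. We give a direct argument in discrete time.

**Contributions**

- We prove the theorem from two short lemmas. The first shows that each run eventually selects one box of $C_\epsilon$. The second shows that the Moreau envelope of $\ell$ on this box has negative drift, at feasible and infeasible points alike. Differential inclusions, Sard's theorem and the separate proof of feasibility are no longer needed.
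- We remove the assumption that the losses are of class $C^d$. We also deduce boundedness of the iterates from Lipschitz continuity of the gradients, whereas the original argument uses a global bound on the gradients themselves.
- Our theorem holds for every $\epsilon>0$. The original one is stated for $0<\epsilon\le\epsilon_*$, with $\epsilon_*$ defined below. At the single value $\epsilon=\epsilon_*$, a literal reading of the original midpoint convention makes one of its two conclusions false. For that reading we give a counterexample to this conclusion and a separate proof of the other.

**Related works**

**Velocity constraints:** ASkewSGD is a stochastic, clipped version of the method of Muehlebach and Jordan (2022). Schechtman et al. (2022) study the continuous-time trajectories of that method and its perturbed discretizations for nonconvex objectives. Later analyses treat equality constraints (Schechtman et al., 2023) and convex feasible sets (Zhou et al., 2025). For ASkewSGD itself, we know of no proof other than the original one.

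**Moreau envelopes:** The use of the Moreau envelope as a Lyapunov function for projected stochastic gradient descent is due to Davis and Drusvyatskiy (2018). Li and Milzarek (2022) and Alacaoglu and Lyu (2022) use it to obtain almost sure convergence. These are the closest works, and we follow their scheme. Their estimates rely on a nonexpansive projection or proximal step and on feasible iterates, and ASkewSGD has neither. The new ingredient is the coordinatewise estimate of Lemma 4. Deng et al. (2026) use the same stationarity measure with infeasible iterates, for a double-loop penalty method.

**From drift to convergence:** The supermartingale step is that of Robbins and Siegmund (1971). Passing from a summable weighted residual to a vanishing residual is also classical; see Alber et al. (1998) and Bertsekas and Tsitsiklis (2000). We write out both steps.

## 2 Algorithm and convergence theorem

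**The constraints.** Coordinate $i$ has levels $c^i_1<\dots<c^i_{K^i}$. Between two consecutive levels $c<c'$, set $\phi^i(\omega)=(\omega-c)^2(\omega-c')^2$, and call $(c+c')/2$ a *midpoint*. Outside $[c^i_1,c^i_{K^i}]$, let $\phi^i(\omega)$ be the squared distance to the nearest level. Given $\epsilon>0$, put

$$\psi^i=\epsilon-\phi^i,\qquad C_\epsilon=\{w\in\mathbb R^d:\ \psi^i(w^i)\ge0\text{ for all }i\}.$$

The KKT set $\mathcal Z_\epsilon$ consists of the points $w\in C_\epsilon$ such that, for every $i$,

$$\nabla_i\ell(w)=\lambda^i(\psi^i)'(w^i)\quad\text{for some }\lambda^i\ge0\text{ with }\lambda^i\psi^i(w^i)=0. \tag{1}$$

**The update.** Fix $\alpha,M>0$, and let $\operatorname{clip}$ be the projection onto $[-M,M]$. For $u,w\in\mathbb R^d$, write $\psi=\psi^i(w^i)$ and $\psi'=(\psi^i)'(w^i)$, and define

$$s^i(u,w)=\begin{cases}-u^i&\text{if }\psi>0\text{ or }-\psi'u^i\ge-\alpha\psi,\\ \operatorname{clip}(-\alpha\psi/\psi')&\text{otherwise.}\end{cases}\tag{2}$$

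The second line divides by zero only at a midpoint where $\psi<0$. It is then read as $s^i=M$.

> **Algorithm 1 (ASkewSGD).** Start from $w_0\in\mathbb R^d$. For $k=0,1,\dots$:
> 1. Draw a minibatch uniformly and independently of the past. Let $\widehat\nabla\ell(w_k)$ be the average of $\nabla\ell_j(w_k)$ over it.
> 2. Set $v_k=s(\widehat\nabla\ell(w_k),w_k)$ and $w_{k+1}=w_k+\gamma_kv_k$.

**A1.** Each $\ell_j$ is differentiable, and $\nabla\ell_j$ is Lipschitz on $\mathbb R^d$.

**A2.** $\gamma_k>0$ for all $k$, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^2<\infty$.

**Theorem 1.** *Let A1 and A2 hold, and let $\epsilon>0$. With probability one, the sequence $(\ell(w_k))$ has a finite limit and $\operatorname{dist}(w_k,\mathcal Z_\epsilon)\to0$.*

Leconte et al. (2023, Theorem 1) assume in addition that each $\ell_j$ is $C^d$ and that

$$\epsilon\le\epsilon_*:=\min_{i,j}\,(c^i_{j+1}-c^i_j)^4/16 .$$

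They set $s^i=M$ at every midpoint. For $\epsilon<\epsilon_*$, every midpoint has $\psi<0$, so their algorithm is exactly Algorithm 1. Section 3 treats $\epsilon=\epsilon_*$.

The proof is given in Appendix A and has three steps. Once the step sizes are small, the skewing always points toward one fixed box $B\subset C_\epsilon$ (Lemma 3). Next, let $y_k$ minimize $\ell(y)+\frac\rho2\|w_k-y\|^2$ over $y\in B$. For a suitable $\rho$, the mean velocity moves $w_k$ closer to $y_k$ (Lemma 4), so the minimum value is a supermartingale up to a summable error. This forces $w_k-y_k\to0$, and both conclusions follow.

## 3 The endpoint $\epsilon=\epsilon_*$

At $\epsilon=\epsilon_*$, two neighboring intervals touch at a midpoint, which becomes feasible. The original proof needs separated intervals and does not cover this case. The convention $s^i=M$ was introduced for points where the velocity constraint $\psi'v^i\ge-\alpha\psi$ has no solution. At a feasible midpoint every velocity satisfies this constraint, rule (2) gives $s^i=-u^i$, and Theorem 1 applies. If the convention is imposed there as well, the statement fails.

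**A counterexample.** Take $d=N=1$, levels $\pm\frac12$, $\epsilon=\epsilon_*=\frac1{16}$ and $\ell(w)=Mw$. Then $C_\epsilon=[-\frac34,\frac34]$ and $\mathcal Z_\epsilon=\{-\frac34\}$. Let $w_0=0$ and $\gamma_{2n}=\gamma_{2n+1}=1/(2M(n+1))$. These step sizes are nonincreasing and satisfy A2. If the velocity at the midpoint $0$ is $M$, induction gives

$$w_{2n}=0,\qquad w_{2n+1}=\frac1{2(n+1)} .$$

Hence $\operatorname{dist}(w_k,\mathcal Z_\epsilon)\to\frac34$.

The rest of the original statement survives this reading. The next result is proved in Appendix B and plays no part in the proof of Theorem 1.

**Proposition 2.** *Let A1 and A2 hold, let $\epsilon=\epsilon_*$, and set $s^i=M$ at all midpoints.*

*(a) Both conclusions of Theorem 1 hold almost surely on the event that the coordinates visit feasible midpoints only finitely often.*

*(b) If $\ell$ is $C^d$, then $\ell(w_k)$ converges almost surely.*

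## 4 Conclusion

The Lyapunov function of projected stochastic gradient descent also works for ASkewSGD. In each coordinate, either the restoring force or the gradient moves the iterate toward its proximal point. This yields the convergence theorem under weaker smoothness assumptions and without a continuous-time limit. Like the original result, ours concerns a fixed $\epsilon$ and does not address the annealing schedule.

## Appendix A. Proofs of Section 2

### A.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $L>0$ for a Lipschitz constant of $\nabla\ell$. Let $\mathcal F_k$ be generated by the minibatches drawn before step $k$, so that $\mathbb E[\widehat\nabla\ell(w_k)\mid\mathcal F_k]=\nabla\ell(w_k)$. We use Doob's theorem: a supermartingale bounded in $L^1$ converges almost surely to a finite limit (Williams, 1991, Chapter 11).

**Cells.** Fix a coordinate $i$ and write $\psi=\psi^i$. This function is $C^1$, equals $\epsilon$ at the levels, and tends to $-\infty$ at $\pm\infty$. Its derivative vanishes only at the levels, which are local maxima, and at the midpoints, which are local minima.

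Cut $\mathbb R$ at the midpoints where $\psi<0$, and attach each cut point to the piece on its right. We call the pieces *cells*. In a cell, $\psi\ge0$ between the first and last levels, and $\psi$ is strictly monotone on either side of that range. The feasible part of the cell is therefore an interval $[a,b]$ contained in its interior, with

$$\psi(a)=\psi(b)=0,\qquad\psi'(a)>0>\psi'(b).\tag{3}$$

For $w\in\mathbb R^d$, let $B(w)\subset C_\epsilon$ be the product of the feasible intervals of the cells containing $w^1,\dots,w^d$.

**The velocity in a cell.** Set $r=0$ on $[a,b]$ and $r=\alpha|\psi/\psi'|$ on the rest of the cell, with $r=\infty$ at the cut point. Any zero of $\psi$ in $(a,b)$ is also a zero of $\psi'$. With $r=r(w^i)$, rule (2) thus becomes

$$s^i(u,w)=\begin{cases}-\min(r,M)&\text{if }w^i\ge b\text{ and }u^i<r,\\ \min(r,M)&\text{if }w^i\le a\text{ and }-u^i<r,\\ -u^i&\text{otherwise.}\end{cases}$$

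Consequently, for every $u$,

$$s^i\le-\min(r,M)\ \text{ if }w^i\ge b,\qquad s^i\ge\min(r,M)\ \text{ if }w^i\le a.\tag{4}$$

When $r\le M$, we also have

$$s^i\le-u^i\ \text{ if }w^i>a,\qquad s^i\ge-u^i\ \text{ if }w^i<b.\tag{5}$$

The ratio $\min(r(\omega),M)/\operatorname{dist}(\omega,[a,b])$ is positive and continuous on the cell minus $[a,b]$. By (3), it tends to $\alpha$ at $a$ and at $b$. Near a finite end of the cell, its numerator equals $M$. Since there are finitely many cells, for every $D>0$ there is $\kappa\in(0,M/(2D)]$ such that, in all cells of all coordinates,

$$\min(r(\omega),M)\ge\kappa\operatorname{dist}(\omega,[a,b])\qquad\text{whenever }|\omega|\le D.\tag{6}$$

**The Moreau envelope.** For a compact box $B$ and $\rho\ge2L$, define

$$V_B(w)=\min_{y\in B}\Big\{\ell(y)+\frac\rho2\|w-y\|^2\Big\},\qquad w\in\mathbb R^d.$$

Any minimizer $y$ satisfies

$$\big(\nabla\ell(y)-\rho(w-y)\big)^\top(x-y)\ge0\qquad\text{for all }x\in B.\tag{7}$$

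Let $y'$ be a minimizer for $w'$. Adding (7) with $x=y'$ to the corresponding inequality for $y'$ with $x=y$ gives

$$(\rho-L)\|y-y'\|^2\le\rho\,\|w-w'\|\,\|y-y'\| .$$

Hence the minimizer $p_B(w)$ is unique, and the map $p_B$ is $2$-Lipschitz.

### A.2 Proof of Theorem 1

We use two lemmas, both proved in Section A.3 under the assumptions of Theorem 1.

**Lemma 3.** *There are deterministic constants $D,G,k_0$ such that $C_\epsilon\subset[-D,D]^d$, $\|w_k\|_\infty\le D$ and $\|v_k\|\le G$ for all $k$, and $B(w_k)=B(w_{k_0})$ for all $k\ge k_0$.*

For this $D$, take $\kappa$ from (6) and set $\rho=\kappa+L^2/\kappa$. Note that $\rho\ge2L$.

**Lemma 4.** *Let $\|w\|_\infty\le D$ and $z=w-p_{B(w)}(w)$. If $u$ is a random vector with mean $\nabla\ell(w)$, then*

$$\mathbb E\big[z^\top s(u,w)\big]\le-\tfrac34\kappa\|z\|^2 .$$

*Proof of Theorem 1.* Let $B=B(w_{k_0})$. For $k\ge k_0$, put $V_k=V_B(w_k)$, $y_k=p_B(w_k)$ and $z_k=w_k-y_k$. These variables are $\mathcal F_k$-measurable and uniformly bounded. Since $y_k\in B$,

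$$V_{k+1}\le\ell(y_k)+\tfrac\rho2\|z_k+\gamma_kv_k\|^2\le V_k+\rho\gamma_kz_k^\top v_k+\tfrac\rho2G^2\gamma_k^2 .$$

As $B=B(w_k)$, Lemma 4 gives

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-\tfrac34\kappa\rho\,\gamma_k\|z_k\|^2+\tfrac\rho2G^2\gamma_k^2 .\tag{8}$$

Thus $V_k+\frac\rho2G^2\sum_{j\ge k}\gamma_j^2$ is a bounded supermartingale, and $V_k$ converges almost surely. Taking expectations in (8) and summing shows that $\sum_k\gamma_k\|z_k\|^2$ has finite mean, so it is almost surely finite. Fix a realization with both properties.

Let $t_k=\|z_k\|$. Since $p_B$ is $2$-Lipschitz, $|t_{k+1}-t_k|\le3G\gamma_k$. Therefore

$$|t_{k+1}^3-t_k^3|\le9G\gamma_k(t_k+3G\gamma_k)^2\le18G\gamma_k\big(t_k^2+9G^2\gamma_k^2\big).$$

The right side is summable, so $t_k$ converges. Its limit is $0$, because $\sum_k\gamma_kt_k^2<\infty$ and $\sum_k\gamma_k=\infty$.

It follows that $\ell(y_k)=V_k-\frac\rho2t_k^2$ converges. So does $\ell(w_k)$, by uniform continuity of $\ell$ on $[-D,D]^d$.

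Finally, every cluster point $w$ of $(w_k)$ satisfies $w=p_B(w)\in B$. Write $B=\prod_i[a^i,b^i]$. By (7), $\nabla_i\ell(w)$ is nonnegative if $w^i=a^i$, zero if $a^i<w^i<b^i$, and nonpositive if $w^i=b^i$. Together with (3), this gives (1), so $w\in\mathcal Z_\epsilon$. Since $(w_k)$ is bounded, $\operatorname{dist}(w_k,\mathcal Z_\epsilon)\to0$. ∎

### A.3 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We have $|s^i(u,w)|\le\max(|u^i|,M)$. By A1, there is thus a constant $A$ with $\|v_k\|_\infty\le A(1+\|w_k\|_\infty)$. Choose $k_1$ such that $A\gamma_k\le\frac14$ for $k\ge k_1$. Then choose a deterministic $D\ge1$ such that $C_\epsilon\subset[-D/2,D/2]^d$ and $\|w_k\|_\infty\le D$ for $k\le k_1$.

Suppose that $k\ge k_1$ and $\|w_k\|_\infty\le D$. Each coordinate moves by at most $(1+D)/4\le D/2$. By (4), those with $|w_k^i|>D/2$ move toward $0$. Hence $\|w_{k+1}\|_\infty\le D$. By induction this bound holds for all $k$, and we may take $G=\sqrt d\,A(1+D)$.

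Choose $\delta>0$ such that every cell contains $[a-\delta,b+\delta]$, where $[a,b]$ is its feasible interval. Choose $k_0$ such that $G\gamma_k\le\delta$ for $k\ge k_0$. By (4), a coordinate can move right only from a point below $b$. For $k\ge k_0$, it then lands between its old position and $b+\delta$, so it stays in its cell. Moves to the left are symmetric. ∎

*Proof of Lemma 4.* Let $y=p_{B(w)}(w)$ and $e=\nabla\ell(y)-\nabla\ell(w)$, so that $\|e\|\le L\|z\|$. It suffices to prove, for each $i$, that

$$z^i\,\mathbb E[s^i]\le-\kappa(z^i)^2+\frac{\kappa}{4L^2}(e^i)^2,\tag{9}$$

and then to sum over $i$. This is clear if $z^i=0$. Since (4)–(7) are symmetric between left and right, we may assume $z^i>0$. Let $[a,b]$ be the $i$-th side of $B(w)$, so that $w^i>y^i\ge a$. At least one of the following cases occurs.

*Case 1: $y^i=b$.* Then $w^i>b$ and $z^i=\operatorname{dist}(w^i,[a,b])$. By (4) and (6), $s^i\le-\kappa z^i$, which implies (9).

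*Case 2: $r(w^i)>M$.* Then $w^i\notin[a,b]$, so $w^i>b$. By (4), $s^i\le-M\le-2D\kappa\le-\kappa z^i$, which implies (9).

*Case 3: $y^i<b$ and $r(w^i)\le M$.* In (7), take for $x$ the point $y$ with its $i$-th coordinate raised to $b$. This gives $\nabla_i\ell(y)\ge\rho z^i$. By (5),

$$\mathbb E[s^i]\le-\nabla_i\ell(w)\le-\rho z^i+e^i .$$

Multiply by $z^i$ and use $z^ie^i\le\frac{L^2}{\kappa}(z^i)^2+\frac{\kappa}{4L^2}(e^i)^2$. Since $\rho=\kappa+L^2/\kappa$, we obtain (9). ∎

The proof of Theorem 1 is now complete.

## Appendix B. Proofs of Section 3

This appendix concerns only the variant that sets $s^i=M$ at feasible midpoints.

*Proof of Proposition 2(a).* For each $n$, restart Algorithm 1 from $w_n$ at time $n$, with the same minibatches. Conditionally on $\mathcal F_n$, Theorem 1 applies to this run. On the stated event, $(w_k)$ eventually coincides with one of these countably many runs. ∎

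For part (b) we use the theorem of Sard (1942): the critical values of a $C^m$ function $\mathbb R^m\to\mathbb R$ form a Lebesgue null set. The final step, which rules out repeated crossings of noncritical values, is a standard device that also appears in Davis et al. (2020).

*Proof of Proposition 2(b).* The variant still satisfies (4) and $|s^i|\le\max(|u^i|,M)$, so Lemma 3 holds with the same proof. Condition on $\mathcal F_{k_0}$, which fixes $B=\prod_i[a^i,b^i]$, and let $h_k=\operatorname{dist}(w_k,B)$. Comparing $w_{k+1}$ with the projection of $w_k$ onto $B$ and using (4) and (6), we get

$$h_{k+1}^2\le h_k^2-2\kappa\gamma_kh_k^2+G^2\gamma_k^2\qquad(k\ge k_0).$$

So $h_k^2$ converges and $\sum_k\gamma_kh_k^2<\infty$. Hence $h_k\to0$.

We now flatten $\ell$ wherever the velocity may differ from the negative stochastic gradient. Let $U^i$ be $(a^i,b^i)$ with the midpoints removed. For $n\ge1$, set

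$$\chi^i_n(\omega)=\min\{1,\,n\operatorname{dist}(\omega,\mathbb R\setminus U^i)\},\qquad\theta^i_n(w)=a^i+\int_{a^i}^{w^i}\chi^i_n(\omega)\,d\omega,\qquad F_n=\ell\circ\theta_n .$$

The map $\theta_n$ takes values in $B$ and tends to the identity uniformly on $B$. The partial derivatives $\nabla_iF_n(w)=\chi^i_n(w^i)\nabla_i\ell(\theta_n(w))$ are bounded and Lipschitz. Moreover, $v^i_k=-\widehat\nabla_i\ell(w_k)$ whenever $\chi_n^i(w_k^i)\ne0$. With $q_n=\nabla F_n^\top\nabla\ell$, Taylor's formula gives

$$F_n(w_{k+1})-F_n(w_k)=-\gamma_kq_n(w_k)+\xi_{n,k}.\tag{10}$$

For fixed $n$, $\xi_{n,k}$ is a martingale increment of size $O(\gamma_k)$ plus a term of size $O(\gamma_k^2)$. By A2 and Doob's theorem, almost surely $\sum_k\xi_{n,k}$ converges for every $n$. Fix such a realization.

Let $q(w)=\sum_i\chi^i_1(w^i)(\nabla_i\ell(w))^2$ and $S=\{w\in B:q(w)=0\}$. Freezing some coordinates at values in the finite sets $[a^i,b^i]\setminus U^i$ produces finitely many affine subspaces. Each point of $S$ is critical for the restriction of $\ell$ to one of them. By Sard's theorem, the compact set $\ell(S)$ is null.

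Suppose that $\ell(w_k)$ does not converge. Then some interval $I=[\sigma,\sigma+4\eta]$, with $\eta>0$, avoids $\ell(S)$ and lies strictly between the lower and upper limits of $\ell(w_k)$. On the compact set $B\cap\ell^{-1}(I)$, we have $q>0$, and $q_n\ge q-o(1)$ uniformly as $n\to\infty$. Fix $n$ such that $q_n>0$ on this set and $|F_n-\ell|<\eta$ on $B$.

Let $J=[\sigma+\eta,\sigma+3\eta]$. All cluster points of $(w_k)$ lie in $B$. For large $k$, we therefore have $|F_n(w_k)-\ell(w_k)|<\eta$, and $q_n(w_k)>0$ whenever $F_n(w_k)\in J$. In particular, $F_n(w_k)$ crosses $J$ upward infinitely often.

The increments of $F_n(w_k)$ tend to zero. Each late crossing thus contains a block of consecutive indices $k$ with $F_n(w_k)\in J$ over which these increments add up to at least $\eta$. By (10), the $\xi_{n,k}$ also add up to at least $\eta$ over each such block. This contradicts the convergence of $\sum_k\xi_{n,k}$. ∎
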